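\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}_\beta}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\newtheorem{assumption}{Assumption}
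\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The null limit of the local Gaussian copula score test:\\ a short martingale proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main limit theorem of Mayer, Oka and Wied (2026) on a break-robust score test for dependence predictability. As in their proof, the innovations are identically distributed and independent of the past, quantile levels stay away from zero and one, the true dependence parameter is interior, and the root-$n$ first-step estimator converges jointly with the empirical process. One martingale chaining argument and one algebraic identity replace the bracketing theorem for mixing sequences, the functional delta method and the M-estimation arguments. For smooth marginal models it suffices that the state vector and the model gradients are stationary and ergodic with more than two moments, and that the copula and the margins are continuously differentiable. The limit is the one derived in their appendix. We show that a formula in their main text needs a correction.
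\end{abstract}

\section{Introduction}\label{sec:intro}

Whether an observable state variable predicts the dependence between two time series is a basic question in the measurement of systemic risk. \citet{mow}, henceforth MOW, address it with a score test based on a local Gaussian representation of the conditional copula. Their main theorem, Proposition~2, gives the null limit of the sequential score and of the CUSUM and LM detectors built from it. The theorem has to account for three estimated objects: the parameter of the marginal models, the marginal distributions, and the local dependence parameter.

The proof in MOW, which is the only one we know, has three stages. First, the residuals are linearised, so that the relevant indicators become functions of a mixing process. The linearisation error and the main term are then controlled by bracketing numbers and the theorem of \citet{mohr}. Second, ranks are introduced through a functional delta method adapted from \citet{bk}. Third, the restricted estimator is treated by a consistency proof and uniform laws of large numbers for two blocks of the Hessian.

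Each stage can be shortened. If the indicators are centred conditionally on the past, the empirical process is a martingale for any predictable thresholds, linear or not. Freedman's inequality on dyadic grids then gives tightness and the control of the first-step estimator at once. Ranks are indicators at random thresholds, so they can be substituted into the resulting expansion. Finally, the restricted estimator is trapped, on the probability scale, between the smallest and the largest of four explicit statistics that agree to first order. The identity that shows this also expands the score. Apart from the basic facts of weak convergence, the probabilistic results we use are the ergodic theorem, Freedman's inequality and the finite-dimensional martingale functional central limit theorem. Mixing is not needed, and the state vector needs more than two moments instead of more than $2(d+4)$, where $d$ is the dimension of the marginal parameter.

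The first two devices are borrowed. Martingale chaining for weighted residual empirical processes goes back to \citet{ko}; see also \citet{jn} and \citet{bjn}, and \citet{bai} for sequential versions. Substituting sample quantiles and applying the mean value theorem is the classical route to the empirical copula process (e.g.\ \citealp{tsukahara,segers}). That the first-step error cancels in the unmarked copula process is known from \citet{remillard} and \citet{nasri}, and \citet{no} explain the mechanism in general; \citet{hs} obtain a related result for smooth functions of the ranks. We assume none of these results. Our contribution is to combine the two devices with the likelihood identity into a direct proof for the marked, sequential, rank-based score.

Sections~\ref{sec:model} and~\ref{sec:test} recall the model and the statistic. Section~\ref{sec:asy} states the results and compares them with those of MOW, and Section~\ref{sec:con} concludes. Appendices~\ref{app:A}--\ref{app:D} contain the whole proof. Appendix~\ref{app:E} justifies the correction mentioned in the abstract.

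\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Inequalities between vectors hold coordinatewise. For $u=(u_1,u_2)$, put $u^{(1)}\coloneqq(u_1,1)$ and $u^{(2)}\coloneqq(1,u_2)$. The index $j\in\{1,2\}$ refers to margins and $i\in\{1,\dots,4\}$ to quadrants. Weak convergence is denoted by $\Rightarrow$, and probabilities are outer probabilities where necessary.

\section{Model and testing problem}\label{sec:model}

The observations are adapted to a filtration $(\cF_t)$ and satisfy
\[
Y_{j,t}=\mu_{j,t}(\lambda_0)+\sigma_{j,t}(\lambda_0)\eps_{j,t},
\]
where $\mu_{j,t}(\lambda)$ and $\sigma_{j,t}(\lambda)>0$ are $\cF_{t-1}$-measurable for each value of the parameter $\lambda\in\RR^d$. The state vector $Z_t\in\RR^k$ is also $\cF_{t-1}$-measurable. Let $\Phi_2(\cdot,\cdot;\varrho)$ be the standard bivariate normal cdf with correlation $\varrho$, and define
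\[
C(u,\alpha)\coloneqq\Phi_2\big(\Phi^{-1}(u_1),\Phi^{-1}(u_2);\tanh\alpha\big),\qquad
\tau(u,\alpha)\coloneqq\partial_\alpha C(u,\alpha).
\]
Since $\partial_\varrho\Phi_2$ is the bivariate normal density, $\tau$ is positive and continuous on $(0,1)^2\times\RR$.

For $u$ in a set $\cU\subset(0,1)^2$, MOW model the conditional copula of $\eps_t=(\eps_{1,t},\eps_{2,t})$ by $C(u,\alpha(u)+\beta_t(u)^\top Z_t)$ and test whether $\beta_t\equiv0$. We use the null hypothesis in the following form.

\begin{assumption}\label{ass:null}
$\eps_t$ is independent of $\cF_{t-1}$. Its marginal cdfs $\sF_1,\sF_2$ are continuous, and neither they nor its copula $\sC$ depend on $t$.
\end{assumption}

MOW formulate their hypothesis for $u\in\cU$, but their limit involves $\sC$ outside $\cU$, and Assumption~\ref{ass:null} is the form in which their proofs use it (see their Appendices A.2 and A.3). It implies that $U_t\coloneqq(\sF_1(\eps_{1,t}),\sF_2(\eps_{2,t}))$ has conditional cdf $\sC$, which we regard as a function on all of $\RR^2$.

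\section{Test statistic}\label{sec:test}

Given an estimator $\hat\lambda$, let $\hat\eps_{j,t}\coloneqq(Y_{j,t}-\mu_{j,t}(\hat\lambda))/\sigma_{j,t}(\hat\lambda)$. For $s\in[0,1]$, let $\hat F_{j,s}$ be the empirical cdf of $\{\hat\eps_{j,t}:t\le ns\}$. The sequential ranks are $\hat U_{t,s}\coloneqq(\hat F_{1,s}(\hat\eps_{1,t}),\hat F_{2,s}(\hat\eps_{2,t}))$. Let $\hat d_{i,t}(u,s)$ indicate that $\hat U_{t,s}$ lies in the $i$th quadrant around $u$, in the order $(\le,\le)$, $(\le,>)$, $(>,\le)$, $(>,>)$. The corresponding model probabilities are
\[
\big(p_i(u,\alpha)\big)_{i=1}^4\coloneqq(0,\,u_1,\,u_2,\,1-u_1-u_2)+C(u,\alpha)\,e,\qquad e\coloneqq(1,-1,-1,1).
\]
For $\theta=(\alpha,\beta)$ the log-likelihood is
\[
\hat\ell(u,s;\theta)\coloneqq\frac1n\sum_{t\le ns}\sum_i\hat d_{i,t}(u,s)\log p_i(u,\alpha+\beta^\top Z_t).
\]
The restricted estimator is $\hat\theta=(\hat\alpha(u),0)$, where $\hat\alpha(u)$ maximises $\hat\ell(u,1;(\alpha,0))$ over $\alpha\in\cA\subset\RR$. The sequential score is
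\begin{equation}\label{eq:score}
S_n(u,s)\coloneqq\sqrt n\,\nabla_\beta\hat\ell(u,s;\hat\theta)
=\frac{\tau(u,\hat\alpha)}{\sqrt n}\sum_{t\le ns}Z_t\sum_i\frac{e_i\hat d_{i,t}(u,s)}{p_i(u,\hat\alpha)}.
\end{equation}
The test aggregates, over $u\in\cU$, the sum of the CUSUM and LM detectors
\[
\Delta_1(u)\coloneqq\sup_{s\in[0,1]}|S_n(u,s)-sS_n(u,1)|_\infty,\qquad \Delta_2(u)\coloneqq|S_n(u,1)|_\infty .
\]

\section{Asymptotic properties}\label{sec:asy}

\subsection{Further assumptions}\label{sec:ass}

Let $a_t(\lambda)\in\RR^4$ collect the quantities
\[
a_{j,1,t}(\lambda)\coloneqq\frac{\mu_{j,t}(\lambda)-\mu_{j,t}(\lambda_0)}{\sigma_{j,t}(\lambda_0)},\qquad
a_{j,2,t}(\lambda)\coloneqq\frac{\sigma_{j,t}(\lambda)}{\sigma_{j,t}(\lambda_0)},
\]
and let a dot denote the derivative at $\lambda_0$. Put $\mu\coloneqq\Ex[Z_1]$. Unlike MOW, we use the centred marks $X_t\coloneqq(1,(Z_t-\mu)^\top)^\top$. For a sequence $\bv=(v_t)_{t\le n}$ of thresholds in $\RR^2$, define
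\begin{equation}\label{eq:M}
\MM_n(\bv,s)\coloneqq\frac1{\sqrt n}\sum_{t\le ns}X_t\big(\bI\{U_t\le v_t\}-\sC(v_t)\big).
\end{equation}
When $v_t\equiv u\in[0,1]^2$ we write $\MM_n(u,s)$. Its first coordinate is denoted by $\BB_n(u,s)$ and its last $k$ coordinates by $\WW_n(u,s)$.

\begin{assumption}\label{ass:smooth}
$\sC$ is continuously differentiable on $(0,1)^2$, and each $\sF_j$ has a bounded continuous density $f_j$.
\end{assumption}

\begin{assumption}\label{ass:erg}
The maps $a_t$ are continuously differentiable near $\lambda_0$, and for each $L>0$,
\[
\max_{t\le n}\ \sup_{|\lambda-\lambda_0|\le L/\sqrt n}|\nabla a_t(\lambda)-\dot a_t|=o_p(1).
\]
The process $(Z_t,\dot a_t)$ is strictly stationary and ergodic, with a finite moment of some order $q>2$.
\end{assumption}

\begin{assumption}\label{ass:joint}
$h_n\coloneqq\sqrt n(\hat\lambda-\lambda_0)\Rightarrow\Lambda$, jointly with the finite-dimensional distributions of $(u,s)\mapsto\MM_n(u,s)$.
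\end{assumption}

\begin{assumption}\label{ass:compact}
$\cU\subset(0,1)^2$ and $\cA$ are compact. For each $u\in\cU$, the equation $C(u,\alpha)=\sC(u)$ has a solution $\alpha_0(u)$ in the interior of $\cA$.
\end{assumption}

These conditions follow from those of MOW.
\begin{itemize}
\item Their Assumptions 3 and 6 give Assumption~\ref{ass:smooth}. Indeed, their joint cdf has bounded second derivatives, so its sections have uniformly Lipschitz derivatives, and this property passes to the limits $\sF_j$.
\item Their Assumptions 4 and 5 give Assumption~\ref{ass:erg}. Mixing implies ergodicity, and their envelope for the second derivatives of $a_t$ makes the displayed maximum $O_p(n^{1/q-1/2})$.
\item Their Assumption 8 is the joint convergence of $h_n$ with the partial sums of $(1,Z_t^\top)^\top\bI\{U_t\le u\}$, centred unconditionally and divided by $\sqrt n$. Equivalently, $h_n$ converges jointly with $\BB_n$ and
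\[
\BB_{Z,n}(u,s)\coloneqq n^{-1/2}\sum_{t\le ns}(Z_t-\mu)\bI\{U_t\le u\}.
\]
This gives Assumption~\ref{ass:joint}, because
\begin{equation}\label{eq:WB}
\WW_n(u,s)=\BB_{Z,n}(u,s)-\sC(u)\BB_{Z,n}((1,1),s).
\end{equation}
\item Assumption~\ref{ass:compact} is their Assumption 7 together with the interiority condition of their Proposition 1(2), on which their Proposition 2 relies.
\end{itemize}

\subsection{Asymptotics of the restricted estimator}

Write $\tau(u)\coloneqq\tau(u,\alpha_0(u))$ and $p_i(u)\coloneqq p_i(u,\alpha_0(u))$. Let $\BB_C$ be the continuous centred Gaussian process with
\[
\cov[\BB_C(u,s),\BB_C(u',s')]=(s\wedge s')\sigma_C(u,u'),\qquad \sigma_C(u,u')\coloneqq\sC(u\wedge u')-\sC(u)\sC(u').
\]
For $w\in(0,1]^2$ set
\begin{equation}\label{eq:CC}
\CC(w,s)\coloneqq\BB_C(w,s)-\sum_{j:\,w_j<1}\partial_j\sC(w)\BB_C(w^{(j)},s),
\end{equation}
and define $\CC_n$ from $\BB_n$ in the same way. Since $\partial_j\sC(w^{(j)})=1$, both processes vanish when a coordinate of $w$ equals one. The next result is Proposition~1 of MOW.

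\begin{proposition}\label{prop:alpha}
Under Assumptions~\ref{ass:null}--\ref{ass:compact}, uniformly in $u\in\cU$,
\[
\sqrt n\big(C(u,\hat\alpha(u))-\sC(u)\big)=\CC_n(u,1)+o_p(1).
\]
Moreover, $\sqrt n(\hat\alpha-\alpha_0)\Rightarrow\CC(\cdot,1)/\tau(\cdot)$ in $\ell^\infty(\cU)$.
\end{proposition}

\subsection{Asymptotics of the test statistic}

Call $\bv$ \emph{predictable} if each $v_t$ is $\cF_{t-1}$-measurable. In that case \eqref{eq:M} is a martingale in $s$. All the empirical process theory that we need is in the following lemma.

\begin{lemma}\label{lem:chain}
Let Assumptions~\ref{ass:null} and~\ref{ass:erg} hold.
\begin{enumerate}
\item[$(1)$] Let $\Theta\subset\RR^r$ be a compact box. For each $n$, let $\bv(\vartheta)$, $\vartheta\in\Theta$, be predictable sequences with $|v_t(\vartheta)-v_t(\vartheta')|_\infty\le K|\vartheta-\vartheta'|_\infty$, where the constant $K$ does not depend on $t$ or $n$. Then, for every $\epsilon>0$,
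\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Prob\Big\{\sup_{|\vartheta-\vartheta'|_\infty\le\delta}\ \sup_s|\MM_n(\bv(\vartheta),s)-\MM_n(\bv(\vartheta'),s)|>\epsilon\Big\}=0 .
\]
\item[$(2)$] $(\BB_n,\WW_n)\Rightarrow(\BB_C,\WW)$ in $\ell^\infty([0,1]^3;\RR^{k+1})$, where $\WW$ is a continuous centred Gaussian process, independent of $\BB_C$, with covariance $(s\wedge s')\sigma_C(u,u')\,\mathsf{var}[Z_1]$. Under Assumption~\ref{ass:joint}, the convergence is joint with $h_n\Rightarrow\Lambda$.
\end{enumerate}
\end{lemma}

The score depends on the data through the rank-based counterpart
\[
\hat\MM_n(w,s)\coloneqq\frac1{\sqrt n}\sum_{t\le ns}X_t\big(\bI\{\hat U_{t,s}\le w\}-\sC(w)\big),
\]
whose two blocks we call $\hat\BB_n$ and $\hat\WW_n$. To describe the effect of $\hat\lambda$, put $\xi_{j,t}(x)\coloneqq\dot a_{j,1,t}+x\dot a_{j,2,t}\in\RR^d$ and, for $w\in(0,1]^2$,
\begin{equation}\label{eq:Psi}
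\Psi(w)\coloneqq\sum_{j:\,w_j<1}\partial_j\sC(w)\,\psi_j\big(\sF_j^{-1}(w_j)\big),\qquad
\psi_j(x)\coloneqq f_j(x)\,\Ex[X_1\xi_{j,1}(x)^\top].
\end{equation}
Let $\Psi_0$ be the first row of $\Psi$ and $\Xi$ the remaining $k$ rows. Thus $\Xi$ is formed from the covariances of $Z_1$ with $\xi_{j,1}$, as in MOW.

\begin{lemma}\label{lem:rank}
Under Assumptions~\ref{ass:null}--\ref{ass:compact}, uniformly in $s\in[0,1]$, $u\in\cU$ and $w\in\{u,u^{(1)},u^{(2)},(1,1)\}$,
\[
\hat\BB_n(w,s)=\CC_n(w,s)+o_p(1),\qquad
\hat\WW_n(w,s)=\WW_n(w,s)+s\,\Xi(w)h_n+o_p(1).
\]
\end{lemma}

So ranking affects only the unmarked block, and the estimation of $\lambda_0$ affects only the block with centred marks. For a function $g$ on $(0,1]^2$ and fixed $u$, define
\begin{align*}
D_1g&\coloneqq g(u), & D_2g&\coloneqq g(u)-g(u^{(1)}),\\
D_3g&\coloneqq g(u)-g(u^{(2)}), & D_4g&\coloneqq g(u)-g(u^{(1)})-g(u^{(2)})+g(1,1),
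\end{align*}
and $\varphi_u(g)\coloneqq\sum_iD_ig/p_i(u)$. We can now state the main theorem, Proposition~2 of MOW.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:null}--\ref{ass:compact} hold, and put
\begin{align*}
\GG(w,s)&\coloneqq\mu\CC(w,s)+\WW(w,s)+s\,\Xi(w)\Lambda,\\
\Sb(u,s)&\coloneqq\tau(u)\big[\varphi_u(\GG(\cdot,s))-s\mu\,\varphi_u(\CC(\cdot,1))\big].
\end{align*}
Then $\sqrt n\,\nabla_\beta\hat\ell(\cdot,\cdot;\hat\theta)\Rightarrow\Sb$ in $\ell^\infty(\cU\times[0,1];\RR^k)$, and, in $\ell^\infty(\cU;\RR^2)$,
\[
(\Delta_1,\Delta_2)\Rightarrow\Big(\sup_{s\in[0,1]}|\Sb(\cdot,s)-s\Sb(\cdot,1)|_\infty,\ |\Sb(\cdot,1)|_\infty\Big).
\]
\end{proposition}

Two comments relate this to the statement in MOW. First, their Lemma B.1 yields the process $\GG$ with $\WW$ replaced by the limit $\BB_Z$ of $\BB_{Z,n}$. By \eqref{eq:WB}, the two versions differ, for each $s$, by a random multiple of $\sC$. Since $\varphi_u(\sC)=\sum_ie_i=0$, they give the same $\Sb$. The long-run variance of $Z_t$, which enters the law of $\BB_Z$, therefore never has to be considered.

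Second, the formula for $\GG_0$ displayed in their Lemma 2 contains the further term $-\sum_j\partial_j\sC(w)\BB_Z(w^{(j)},s)$. Their own derivation does not produce this term, and it has to be deleted. Appendix~\ref{app:E} shows that the proposition is false if it is kept.

\section{Concluding remarks}\label{sec:con}

The null limit of the test follows from the martingale structure of the innovations and the algebra of a two-by-two table. The score involves the copula process only at $u\in\cU$ and at the projections of $u$ onto the margins. This is why tail conditions on the innovation densities can be dropped, and we make no claim about the rank-based process on the whole unit square. The validity of the bootstrap proposed by MOW is a separate question, which we have not addressed.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma 1}\label{app:A}

The appendices use three classical results.
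\begin{itemize}
\item[(E)] \emph{Ergodic theorem.} If $(A_t)$ is stationary, ergodic and integrable, then $m^{-1}\sum_{t\le m}A_t\to\Ex[A_1]$ almost surely. Consequently, $\sup_s|n^{-1}\sum_{t\le ns}A_t-s\Ex[A_1]|\to0$ almost surely.
\item[(F)] \emph{Freedman's inequality} \citep[Thm~1.6]{freedman}. Let $(N_m)_{m\le n}$ be a real martingale with $N_0=0$ and increments of modulus at most $B$, and let $V_n$ be the sum of their conditional variances. For $y,V>0$,
\[
\Prob\Big\{\max_{m\le n}|N_m|\ge y,\ V_n\le V\Big\}\le2\exp\Big(-\frac{y^2}{2(V+By)}\Big).
\]
\item[(M)] \emph{Martingale functional central limit theorem} (a special case of \citealp[Thm~7.1.4]{ek}). Let $\zeta_{n,t}$ be a martingale difference array of fixed dimension. Suppose that $\sum_{t\le ns}\Ex[\zeta_{n,t}\zeta_{n,t}^\top\mid\cF_{t-1}]\to_ps\Sigma$ for each $s$, and that $\sum_{t\le n}\Ex|\zeta_{n,t}|^q\to0$ for some $q>2$. Then $s\mapsto\sum_{t\le ns}\zeta_{n,t}$ converges weakly, in the uniform norm on $[0,1]$, to Brownian motion with covariance $\Sigma$.
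\end{itemize}
We also note that stationarity, the finite $q$th moment and a union bound give
\begin{equation}\label{eq:max}
\max_{t\le n}\big(|X_t|+|\dot a_t|\big)=o_p(n^{1/q}).
\end{equation}

\subsection{Proof of Lemma 1 (1)}

Rescale so that $\Theta=[0,1]^r$. By treating the positive and negative parts of each coordinate separately, we may take $X_t$ to be scalar and nonnegative. Write $\|\cdot\|$ for the supremum norm in $s$. Put $b\coloneqq\frac14-\frac1{2q}\in(0,\frac14)$ and $K_0\coloneqq1+\Ex[X_1^2]$. By \eqref{eq:max} and (E), the event
\[
\Omega_n\coloneqq\Big\{\max_{t\le n}X_t\le n^{1/q},\ \sum_{t\le n}X_t^2\le K_0n\Big\}
\]
has probability tending to one.

\emph{Step 1: one pair of sequences.} Let $1/n\le\delta\le1$, and let $\bv,\bw$ be predictable with $|v_t-w_t|_\infty\le K\delta$ for all $t$. Replace $X_t$ by $X_t\bI\{X_t\le n^{1/q}\}$, which changes nothing on $\Omega_n$. Then $\MM_n(\bv)-\MM_n(\bw)$ is a martingale with increments of modulus at most $2n^{-2b}\le2\delta^{2b}$. The two indicators at time $t$ differ only if a coordinate of $U_t$ falls between the corresponding thresholds, and this has conditional probability at most $2K\delta$. Hence $V_n\le2KK_0\delta$ on $\Omega_n$. As $\delta\le\delta^{3b}$, (F) gives
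\begin{equation}\label{eq:pair}
\Prob\big\{\|\MM_n(\bv)-\MM_n(\bw)\|>\delta^b,\ \Omega_n\big\}\le2\exp(-\kappa\delta^{-b}),\qquad\kappa\coloneqq\frac1{4KK_0+4}.
\end{equation}

\emph{Step 2: dyadic grids.} Let $\Theta_l$ be the grid of mesh $\delta_l\coloneqq2^{-l}$, and let $N\coloneqq\lfloor\log_2n\rfloor$. Fix $l_0\le N$. For $l_0\le l\le N$, apply \eqref{eq:pair} with $\delta=\delta_l$ to the pairs
\[
\big(\bv(\vartheta),\bv(\vartheta')\big)\quad\text{and}\quad\big(\bv(\vartheta),\bv(\vartheta)\pm K\delta_l\big),\qquad\vartheta,\vartheta'\in\Theta_l,\quad|\vartheta-\vartheta'|_\infty\le\delta_l,
\]
where the shift acts on both coordinates of every threshold. Outside an event of probability at most
\begin{equation}\label{eq:union}
\Prob(\Omega_n^c)+\sum_{l\ge l_0}2(3^r+2)(2^l+1)^r\exp(-\kappa2^{lb}),
\end{equation}
$\Omega_n$ occurs and every pair at every such level $l$ gives a difference of norm at most $\delta_l^b$.

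Assume that this is the case, and let $\vartheta_l$ be $\vartheta\in\Theta$ rounded down to $\Theta_l$. The sequences $\bv^\pm\coloneqq\bv(\vartheta_N)\pm K\delta_N$ satisfy $v_t^-\le v_t(\vartheta)\le v_t^+$ and $\sC(v_t^+)-\sC(v_t^-)\le4K\delta_N\le8K/n$. Since $X_t\ge0$ and $\sum_{t\le n}X_t\le n\sqrt{K_0}$,
\[
\MM_n(\bv^-,s)-\rho_n\le\MM_n(\bv(\vartheta),s)\le\MM_n(\bv^+,s)+\rho_n,\qquad\rho_n\coloneqq8K\sqrt{K_0/n}.
\]
Thus $\|\MM_n(\bv(\vartheta))-\MM_n(\bv(\vartheta_N))\|\le\rho_n+\delta_N^b$. The points $\vartheta_{l-1}$ and $\vartheta_l$ give a pair at level $l$. If $|\vartheta-\vartheta'|_\infty\le\delta_{l_0}$, then $\vartheta_{l_0}$ and $\vartheta'_{l_0}$ give a pair at level $l_0$, and the triangle inequality yields
\[
\|\MM_n(\bv(\vartheta))-\MM_n(\bv(\vartheta'))\|\le2\rho_n+2\delta_N^b+2\sum_{l\ge l_0}\delta_l^b .
\]
This bound and \eqref{eq:union} both tend to zero when $n\to\infty$ and then $l_0\to\infty$. \hfill$\square$

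\subsection{Proof of Lemma 1 (2)}

By Assumption~\ref{ass:null} and (E), the predictable covariation of $\MM_n(u,\cdot)$ and $\MM_n(u',\cdot)$ is
\[
\sigma_C(u,u')\,\frac1n\sum_{t\le ns}X_tX_t^\top\to s\,\sigma_C(u,u')\,\mathsf{diag}(1,\mathsf{var}[Z_1]).
\]
The $q$th moments of the increments sum to $O(n^{1-q/2})$. So (M) gives weak convergence in $s$, jointly for finitely many $u$. By part (1) with $v_t(u)=u$, the process $\MM_n$ is uniformly close to its values on a fine grid of points $u$. It is therefore asymptotically equicontinuous in $(u,s)$ and converges weakly. The block-diagonal covariance gives the independence. Under Assumption~\ref{ass:joint}, the pair $(\MM_n,h_n)$ is asymptotically tight and its finite-dimensional distributions converge, so it converges weakly too. \hfill$\square$

\section{Proof of Lemma 2}\label{app:B}

Choose $\eta>0$ with $\cU\subset[2\eta,1-2\eta]^2$, and let $J_j$ be the compact interval on which $\eta\le\sF_j\le1-\eta$. Write $v(x)\coloneqq(\sF_1(x_1),\sF_2(x_2))$.

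The function $\psi_j$ in \eqref{eq:Psi} is continuous, and it vanishes on every nondegenerate closed interval on which $\sF_j$ is constant. Hence $\psi_j\circ\sF_j^{-1}$ is continuous on $(0,1)$, and $\psi_j\circ\sF_j^{-1}\circ\sF_j=\psi_j$ on $J_j$. In particular, $\Psi$ is bounded and uniformly continuous on $([\eta,1-\eta]\cup\{1\})^2$. Also, Assumption~\ref{ass:erg}, \eqref{eq:max} and $h_n=O_p(1)$ give, uniformly in $t\le n$,
\begin{equation}\label{eq:a}
\sqrt n\big(a_t(\hat\lambda)-a_t(\lambda_0)\big)=\dot a_th_n+o_p(1),\qquad a_t(\hat\lambda)-a_t(\lambda_0)=o_p(1).
\end{equation}

\emph{Step 1: residuals.} We show that, uniformly in $s$ and $x_j\in J_j\cup\{\infty\}$,
\begin{equation}\label{eq:res}
\frac1{\sqrt n}\sum_{t\le ns}X_t\big(\bI\{\hat\eps_t\le x\}-\sC(v(x))\big)=\MM_n(v(x),s)+s\Psi(v(x))h_n+o_p(1).
\end{equation}
We write the argument for $x\in J\coloneqq J_1\times J_2$. If $x_j=\infty$, it applies with the $j$th threshold held at $1$ and the $j$th derivative term omitted.

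Define $\bv(x,\lambda)$ by $v_{j,t}(x,\lambda)\coloneqq\sF_j(a_{j,1,t}(\lambda)+x_ja_{j,2,t}(\lambda))$, so that $v_t(x,\lambda_0)=v(x)$. Almost surely, no $U_{j,t}$ equals one of the countably many values that $\sF_j$ takes more than once. Then $\bI\{\hat\eps_t\le x\}=\bI\{U_t\le v_t(x,\hat\lambda)\}$ for all $x$, and the left side of \eqref{eq:res} equals
\begin{equation}\label{eq:split}
\MM_n(\bv(x,\hat\lambda),s)+\frac1{\sqrt n}\sum_{t\le ns}X_t\big(\sC(v_t(x,\hat\lambda))-\sC(v(x))\big).
\end{equation}

For the first term, fix $L$ and let $B_n$ be the closed ball of radius $L/\sqrt n$ around $\lambda_0$. For $\gamma\in[-1,1]^d$, let $\lambda_n(\gamma)$ be the point of $B_n$ nearest to $\lambda_0+n^{-1/q}\gamma$. On the $\cF_{t-1}$-measurable event $\{\sup_{B_n}|\nabla a_t|>n^{1/q}\}$, replace $a_t(\cdot)$ by the constant $a_t(\lambda_0)$. By Assumption~\ref{ass:erg} and \eqref{eq:max}, with probability tending to one no replacement occurs for $t\le n$. Now $\gamma\mapsto a_t(\lambda_n(\gamma))$ is $1$-Lipschitz, and $J$ and $f_j$ are bounded. So Lemma~\ref{lem:chain}(1) applies to $\bv(x,\lambda_n(\gamma))$ with $\vartheta=(x,\gamma)$. If $|h_n|\le L$, then $\hat\lambda=\lambda_n(\hat\gamma)$ with $|\hat\gamma|\le Ln^{1/q-1/2}\to0$. Compare $(x,\hat\gamma)$ with $(x,0)$. Since $L$ is arbitrary, the first term of \eqref{eq:split} is $\MM_n(v(x),s)+o_p(1)$, uniformly.

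For the second term, the gradient of $x\mapsto\sC(v(x))$ is bounded and uniformly continuous near $J$. By \eqref{eq:a} and the mean value theorem, uniformly in $x$ and $t$,
\[
\sqrt n\big(\sC(v_t(x,\hat\lambda))-\sC(v(x))\big)=\sum_j\partial_j\sC(v(x))f_j(x_j)\xi_{j,t}(x_j)^\top h_n+(1+|\dot a_t|)\,o_p(1).
\]
Multiply by $X_t/n$ and sum over $t\le ns$. Applying (E) to $X_t\dot a_{j,1,t}^\top$, $X_t\dot a_{j,2,t}^\top$ and $|X_t|(1+|\dot a_t|)$ gives $s\Psi(v(x))h_n+o_p(1)$. This proves \eqref{eq:res}.

\emph{Step 2: ranks as thresholds.} Put $m\coloneqq\lfloor ns\rfloor$. If $m\le n^{1/3}$, each process in the lemma is bounded by a constant times $n^{-1/2}\sum_{t\le n^{1/3}}|X_t|=o_p(1)$, and $s|h_n|=o_p(1)$. So assume $m>n^{1/3}$. All remainders below are uniform in such $s$ and in $u\in\cU$.

Fix $z\in\RR$ and $\epsilon>0$. By \eqref{eq:a}, with probability tending to one, $\bI\{\hat\eps_{j,t}\le z\}$ lies between $\bI\{\eps_{j,t}\le z-\epsilon\}$ and $\bI\{\eps_{j,t}\le z+\epsilon\}$ for all $t\le n$. The innovations are i.i.d., so (E) gives $\hat F_{j,s}(z)=\sF_j(z)+o_p(1)$. By monotonicity and the continuity of $\sF_j$, this holds uniformly in $z$.

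Let $y_j\coloneqq\min\{z:\hat F_{j,s}(z)>u_j\}$. Choose $\hat x_j\in(y_j-1/n,y_j)$ larger than every residual $\hat\eps_{j,t}$ that lies below $y_j$. Whether or not there are ties,
\begin{equation}\label{eq:thr}
\hat F_{j,s}(\hat\eps_{j,t})\le u_j\iff\hat\eps_{j,t}\le\hat x_j,\qquad\hat F_{j,s}(\hat x_j)\le u_j<\hat F_{j,s}(y_j).
\end{equation}
As $\sF_j(y_j)-\sF_j(\hat x_j)=O(1/n)$, both $\sF_j(\hat x_j)$ and $\sF_j(y_j)$ equal $u_j+o_p(1)$. In particular, $\hat x_j$ and $y_j$ lie in $J_j$ for all $u$ and $s$, with probability tending to one.

Take the first coordinate of \eqref{eq:res} with $x_j=z\in\{\hat x_j,y_j\}$ and the other coordinate of $x$ infinite. By the equicontinuity of $\MM_n$ and the continuity of $\Psi$, for both values of $z$,
\[
\frac m{\sqrt n}\big(\hat F_{j,s}(z)-\sF_j(\hat x_j)\big)=\BB_n(u^{(j)},s)+s\Psi_0(u^{(j)})h_n+o_p(1).
\]
Since $u_j$ lies between the two values of $\hat F_{j,s}(z)$, we conclude that
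\begin{equation}\label{eq:quant}
\frac m{\sqrt n}\big(u_j-\sF_j(\hat x_j)\big)=\BB_n(u^{(j)},s)+s\Psi_0(u^{(j)})h_n+o_p(1)=O_p(1).
\end{equation}

\emph{Step 3: substitution.} For $w$ as in the lemma, take $x_j=\hat x_j$ if $w_j<1$ and $x_j=\infty$ otherwise. Then $v(x)=w+o_p(1)$, and $\bI\{\hat U_{t,s}\le w\}=\bI\{\hat\eps_t\le x\}$ by \eqref{eq:thr}. Hence \eqref{eq:res} gives
\[
\hat\MM_n(w,s)=\MM_n(w,s)+s\Psi(w)h_n+R_n\cdot\frac1m\sum_{t\le m}X_t+o_p(1),
\]
where $R_n\coloneqq mn^{-1/2}(\sC(v(x))-\sC(w))$. By the mean value theorem, \eqref{eq:quant} and \eqref{eq:Psi},
\[
R_n=-\sum_{j:\,w_j<1}\partial_j\sC(w)\BB_n(w^{(j)},s)-s\Psi_0(w)h_n+o_p(1)=O_p(1).
\]
By (E), $m^{-1}\sum_{t\le m}X_t=(1,0,\dots,0)^\top+o_p(1)$. So $R_n$ contributes only to the first coordinate. There it cancels $s\Psi_0(w)h_n$ and turns $\BB_n$ into $\CC_n$. \hfill$\square$

\section{Proof of Proposition 1}\label{app:C}

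The solution $\alpha_0(u)$ is unique because $\tau>0$. Its graph is closed in the compact set $\cU\times\cA$, so $\alpha_0$ is continuous. Thus the $p_i(u)$ are bounded away from zero, and $\alpha_0(u)$ stays at a fixed positive distance from the complement of $\cA$. Moreover, $\tau$ is bounded away from zero on $\cU\times[\min\cA,\max\cA]$.

Use $c\coloneqq C(u,\alpha)-\sC(u)$ as the parameter. By the preceding remarks, its range over $\alpha\in\cA$ contains a neighbourhood of zero that does not depend on $u$. Since $p_i(u,\alpha)=p_i(u)+e_ic$, $e_i^2=1$ and $\sum_ie_i=0$, we have the identity
\begin{equation}\label{eq:id}
\sum_i\frac{e_i\hat d_{i,t}(u,s)}{p_i(u,\alpha)}
=\sum_i\frac{e_i(\hat d_{i,t}(u,s)-p_i(u))-c}{p_i(u)+e_ic}
=\sum_i\frac{D_i\big(\bI\{\hat U_{t,s}\le\cdot\}-\sC\big)-c}{p_i(u)+e_ic}.
\end{equation}
Averaging over $t\le n$ at $s=1$ shows that the derivative of the restricted log-likelihood with respect to $c$ is
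\[
\sum_i\frac{c_i-c}{p_i(u)+e_ic},\qquad c_i\coloneqq n^{-1/2}D_i\hat\BB_n(\cdot,1).
\]
It is positive for $c<\min_ic_i$ and negative for $c>\max_ic_i$. Because $\CC_n$ vanishes at $u^{(1)}$, $u^{(2)}$ and $(1,1)$, Lemma~\ref{lem:rank} gives $\sqrt n\,c_i=\CC_n(u,1)+o_p(1)$ for all four $i$, uniformly in $u$. With probability tending to one, the interval $[\min_ic_i,\max_ic_i]$ therefore lies in the range of $c$ for all $u$. It then contains the maximiser $\hat c\coloneqq C(u,\hat\alpha(u))-\sC(u)$, which proves the first claim.

Finally, $\hat c=\tau(u,\bar\alpha)(\hat\alpha(u)-\alpha_0(u))$ for an intermediate point $\bar\alpha$. Hence $\hat\alpha-\alpha_0=O_p(n^{-1/2})$ and $\tau(u,\bar\alpha)=\tau(u)+o_p(1)$, uniformly in $u$. The second claim follows from Lemma~\ref{lem:chain}(2). \hfill$\square$

\section{Proof of Proposition 2}\label{app:D}

Inserting \eqref{eq:id} with $c=\hat c$ into \eqref{eq:score} gives the exact formula
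\[
S_n(u,s)=\tau(u,\hat\alpha)\sum_i\frac{D_i(\mu\hat\BB_n+\hat\WW_n)(\cdot,s)-\sqrt n\,\hat c\cdot n^{-1}\sum_{t\le ns}Z_t}{p_i(u)+e_i\hat c}.
\]
Put $\GG_n(w,s)\coloneqq\mu\CC_n(w,s)+\WW_n(w,s)+s\,\Xi(w)h_n$, and recall that $D_i\CC_n(\cdot,1)=\CC_n(u,1)$ for every $i$. By Lemma~\ref{lem:rank}, Proposition~\ref{prop:alpha} and (E), uniformly in $(u,s)$,
\[
S_n(u,s)=\tau(u)\big[\varphi_u(\GG_n(\cdot,s))-s\mu\,\varphi_u(\CC_n(\cdot,1))\big]+o_p(1).
\]
The leading term is a bounded linear function of $(\BB_n,\WW_n,h_n)$. Lemma~\ref{lem:chain}(2) and the continuous mapping theorem give $S_n\Rightarrow\Sb$. The pair $(\Delta_1,\Delta_2)$ is a Lipschitz function of $S_n$, so its convergence follows as well. \hfill$\square$

\section{The correction}\label{app:E}

This example is not needed for the proofs above. Let $Y_{j,t}=\lambda_0+\eps_{j,t}$ and $\hat\lambda=\lambda_0$. Let the $Z_t$ be i.i.d.\ fair signs, independent of the i.i.d.\ innovations. Give the innovations standard normal margins and the copula
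\[
\sC(w)=w_1w_2+w_1(1-w_1)(2w_1-1)\,w_2(1-w_2),
\]
whose density $1+(6w_1-6w_1^2-1)(1-2w_2)$ is nonnegative. Take $\cA=[-1,1]$ and $\cU=\{u\}$ with $u=(\frac12,\frac12)$. The assumptions of MOW hold, with $\mu=0$, $\Lambda=0$, $p_i(u)=\frac14$, $\partial_1\sC(u)=\frac58$ and $\partial_2\sC(u)=\frac12$. Moreover,
\[
\varphi_u(g)=16g(u)-8g(u^{(1)})-8g(u^{(2)})+4g(1,1).
\]
The process $\BB_Z(\cdot,1)$ has covariance $\sC(w\wedge w')$, so it assigns independent $\mathcal N(0,\frac14)$ masses $N_1,\dots,N_4$ to the four quadrants. By Proposition~\ref{prop:main}, $S_n(u,1)/\tau(u)$ converges to $4(N_1-N_2-N_3+N_4)$, which has variance $16$. This can also be read off \eqref{eq:score}: given the innovations, $S_n(u,1)/\tau(u)$ is a normalised sum of independent signs with weights whose modulus tends to $4$.

The further term $-\sum_j\partial_j\sC(w)\BB_Z(w^{(j)},1)$ would add $-2(N_1+N_2)+\nu\sum_iN_i$ to this limit, where the constant $\nu$ depends on how $\partial_j\sC$ is defined on the boundary. The addition is uncorrelated with $N_1-N_2-N_3+N_4$ and has variance $\frac12((\nu-2)^2+\nu^2)\ge1$. The uncorrected formula would thus give a variance of at least $17$ instead of $16$.

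\end{document}
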